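\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ar}{\leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\ii}[1]{\mathit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{cor}{Corollary}

\title{A Short Proof that Projection Yields\\
Conservative Extensions of Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection removes variables that occur only in the body of a rule by giving
a name to the part of the body that contains them. Harrison and Lierler
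showed that, when this name is a new intensional predicate, the rewritten
program is a conservative extension of the original one. This note gives a
short proof of their theorem from the definition of the operator SM. The
original rule expresses an inclusion between two relations, and the two rules
replacing it say that the new predicate lies between these relations.
Minimality then forces the new predicate to equal the smaller one.
\end{abstract}

\section{Introduction}

In answer set programming, the cost of grounding a rule grows quickly with
the number of its variables. Programmers therefore break long rules into
shorter ones, and so do preprocessors such as \textsc{lpopt} \citep{bic16}
and \textsc{projector} \citep{hip19}. A basic step of this kind is
\emph{projection}. For instance, projecting~$X$ out of the rule
\begin{equation}\label{eq:ex1}
\ii{reach}(Y) \ar \ii{reach}(X),\ \ii{edge}(X,Y),\ \ii{not}\ \ii{blocked}(Y)
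\end{equation}
with a new predicate symbol $t$ produces
\begin{equation}\label{eq:ex2}
\begin{aligned}
&\ii{reach}(Y) \ar t(Y),\ \ii{not}\ \ii{blocked}(Y),\\
&t(Y) \ar \ii{reach}(X),\ \ii{edge}(X,Y).
\end{aligned}
\end{equation}
The step changes the signature, so it is not a strongly equivalent
transformation. Moreover, the new predicate may take part in a recursion, as
it does here. Nevertheless, \citet[Theorem~6]{har16} proved that forgetting
$t$ is a 1-1 correspondence between the stable models of the new program and
those of the old one. In their terminology, the new program is a
\emph{conservative extension} of the old one.

Their proof moves quantifiers using intuitionistic logic and strong
equivalence, and then makes three claims. The first, that every stable model
of the old program extends to one of the new program, is proved by
contradiction with a nested case analysis. The second, that the extension is
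unique, is derived from Theorem~10 of \citet{fer11}. For the third, that
stable models restrict to stable models, the argument is only indicated.
Later, \citet{lie19} obtained a more general projection theorem, allowing
aggregates, as an immediate consequence of a first-order Lemma on Explicit
Definitions. On that route the work lies in the supporting theory: her paper
lifts this lemma and the Completion Lemma from the propositional case
\citep{fer05,fer05b} to programs with variables.

The proof given here needs none of these results. Rule~\eqref{eq:ex1} says
that $A\subseteq C$, where $A$ is the set of successors of reached vertices
and $C$ is the set of vertices that are reached or blocked.
Rules~\eqref{eq:ex2} say that
\[
A\subseteq t\subseteq C .
\]
The same reading applies to the formulas that occur in the minimality
condition of the operator SM. Once this is written down, each direction of
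the proof takes one application of minimality, and uniqueness of the
extension requires no separate argument.

Several ingredients come from earlier work. The choice of the extension
of~$t$, and the step of chaining the two new rules to recover the old one
inside the minimality condition, are in the proof by \citet{har16}. Using the
lower bound of a predicate variable as its witness is the idea of the
elimination lemma of \citet{ack35}. We state the result as an equivalence
involving an explicit definition, as \citet[Proposition~2]{lee12} do for a
related transformation of existential subformulas in negated contexts. The
contribution of this note is the short direct argument.

Sections~\ref{sec:trad} and~\ref{sec:sm} recall traditional programs and the
operator SM. Section~\ref{sec:ce} states the theorem and the equivalence
behind it. Complete proofs are in the appendix.

\section{Review: Traditional Programs}\label{sec:trad}

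Formulas are built from atomic formulas, which may contain function symbols
and equality, using $\bot$, $\land$, $\lor$, $\rar$, $\forall$, and
$\exists$. We write $\neg H$ for $H\rar\bot$ and $\top$ for $\neg\bot$. A
\emph{rule} is the universal closure of an implication
\[
L_1\land\dots\land L_n \rar a_1\lor\dots\lor a_m \qquad (m,n\geq 0),
\]
where the $a_i$ are atomic formulas other than equalities, and each $L_j$ is
an atomic formula preceded by at most two negations. The antecedent is the
\emph{body} and the consequent is the \emph{head}. An empty conjunction
is~$\top$ and an empty disjunction is~$\bot$. A \emph{traditional program} is
a finite conjunction of rules. Thus \eqref{eq:ex1} stands for
\[
\forall xy\,(\ii{reach}(x)\land\ii{edge}(x,y)\land\neg\ii{blocked}(y)
\rar\ii{reach}(y)).
\]
The \emph{signature} $\sigma(F)$ of a formula $F$ consists of its function
and predicate symbols, equality excluded.

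\section{Review: Operator SM}\label{sec:sm}

The definitions in this section are due to \citet{fer11}. Let
$\bp=p_1,\dots,p_k$ be a possibly empty tuple of distinct predicate symbols,
called \emph{intensional}, and let $\bu=u_1,\dots,u_k$ be distinct predicate
variables of matching arities. The formula $\bu\leq\bp$ says that each $u_i$
is contained in $p_i$, and $\bu<\bp$ says in addition that one of the
inclusions is proper. For a first-order sentence $F$, the second-order
sentence $\SM_\bp[F]$ is
\[
F\land\neg\exists\bu\,\bigl((\bu<\bp)\land F^*(\bu)\bigr).
\]
Here the operation $^*$ replaces $p_i$ by $u_i$ in an atomic formula, leaves
other atomic formulas and $\bot$ unchanged, commutes with $\land$, $\lor$,
$\forall$, and $\exists$, and treats implication by the clause
\[
(H_1\rar H_2)^* \;=\; (H_1^*\rar H_2^*)\land(H_1\rar H_2).
\]
Models of $\SM_\bp[F]$ are the \emph{$\bp$-stable models} of $F$. They need
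not be Herbrand or finite.

We use two well-known properties of $^*$. The routine induction that proves
them is included in the appendix.

\begin{observation}\label{obs}
For every first-order formula $H$,
\begin{enumerate}
\item[(a)] $H^*(\bp)$ is equivalent to $H$, and
\item[(b)] $\bu\leq\bp$ and $H^*(\bu)$ together imply $H$.
\end{enumerate}
\end{observation}

\noindent By (a), an interpretation satisfies $\SM_\bp[F]$ if and only if, in
that interpretation,
\begin{equation}\label{eq:stable}
F^*(\bp)\text{ holds, and every }\bu\leq\bp\text{ satisfying }F^*(\bu)
\text{ equals }\bp .
\end{equation}

The \emph{answer sets} of a traditional program $\Pi$ containing an object
constant are the Herbrand interpretations of $\sigma(\Pi)$ that satisfy
$\SM_\bp[\Pi]$, where $\bp$ lists all predicate symbols of~$\Pi$. This agrees
with the definition by grounding (\citealp[Theorem~1]{fer11};
\citealp[Theorem~1]{har16}). Answer sets are needed only for
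Corollary~\ref{cor} below.

\section{Conservative Extensions}\label{sec:ce}

We follow the terminology of \citet{har16}. A \emph{def-module} is a sentence
$\SM_\bp[F]$ in which $F$ is a traditional program. Let $\Phi$ and $\Psi$ be
second-order sentences with the same function symbols and with
$\sigma(\Phi)\subseteq\sigma(\Psi)$. Then $\Psi$ is a \emph{conservative
extension} of $\Phi$ if restriction to $\sigma(\Phi)$ maps the models of
$\Psi$ bijectively onto the models of~$\Phi$.

Let $R$ be a rule with head $\gamma$, and let $\bx$ be a non-empty tuple of
variables that occur in the body of $R$ and do not occur in $\gamma$. Divide
the conjunctive terms of the body into two conjunctions: $\alpha$ collects
those containing a variable from $\bx$, and $\beta$ collects the others. Let
$\by$ list the variables of $\alpha$ that are not in~$\bx$. To \emph{project
$\bx$ out of $R$ using $t$} is to replace $R$ by the universal closures of
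\[
t(\by)\land\beta\rar\gamma \qquad\text{and}\qquad \alpha\rar t(\by).
\]
In the step from \eqref{eq:ex1} to \eqref{eq:ex2}, $\alpha$ is
$\ii{reach}(x)\land\ii{edge}(x,y)$, $\beta$ is $\neg\ii{blocked}(y)$, and
$\gamma$ is $\ii{reach}(y)$.

\begin{theorem}[\citealp{har16}]\label{thm}
Let $\SM_\bp[F]$ be a def-module, $R$ a rule of $F$, and $\bx$ a non-empty
tuple of variables that occur in the body of $R$ and not in its head. Let $t$
be a predicate symbol occurring neither in $F$ nor in $\bp$. If $G$ results
from $F$ by projecting $\bx$ out of $R$ using~$t$, then $\SM_{\bp,t}[G]$ is a
conservative extension of $\SM_\bp[F]$.
\end{theorem}

The proof does not look inside $\alpha$, $\beta$, $\gamma$, or the other
rules of the program. So we give it in the following form, which also
identifies the extension of $t$.

\begin{prop}\label{prop}
Let $\bx,\by,\bz$ be disjoint tuples of distinct variables. Let $\Gamma$ be a
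first-order sentence, $\alpha$ a first-order formula with free variables
among $\bx,\by$, and $\beta,\gamma$ first-order formulas with free variables
among $\by,\bz$. Let $t$ be a predicate symbol that occurs in none of
$\Gamma,\alpha,\beta,\gamma,\bp$, and let
\begin{align}
F&=\Gamma\land\forall\bx\by\bz\,(\alpha\land\beta\rar\gamma),\label{eq:F}\\
G&=\Gamma\land\forall\bx\by\,(\alpha\rar t(\by))
   \land\forall\by\bz\,(t(\by)\land\beta\rar\gamma).\label{eq:G}
\end{align}
Then $\SM_{\bp,t}[G]$ is equivalent to
\begin{equation}\label{eq:main}
\SM_\bp[F]\land\forall\by\,(t(\by)\lrar\exists\bx\,\alpha).
\end{equation}
\end{prop}

Specializing Theorem~\ref{thm} to Herbrand interpretations gives the
corresponding statement about answer sets \citep[Corollary~1]{har16}.

\begin{cor}\label{cor}
Let $\Pi$ be a traditional program containing an object constant, and let
$\Pi'$ result from $\Pi$ by a projection as in Theorem~\ref{thm}. Then
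restriction to $\sigma(\Pi)$ maps the answer sets of $\Pi'$ bijectively onto
the answer sets of $\Pi$.
\end{cor}

\section{Conclusion}

Projection inserts a new predicate into an inclusion between two relations,
and in a stable model that predicate takes the least value the inclusion
allows. This gives a short, self-contained proof of the projection theorem of
Harrison and Lierler. As in their statement, the universe and the choice of
intensional predicates of the original program are arbitrary, and disjunction
and recursion through the rewritten rule are allowed.

\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Proof of Observation~\ref{obs}}

Both claims are proved by induction on $H$. They are immediate for atomic
formulas and $\bot$. They pass through $\land$, $\lor$, $\forall$, and
$\exists$, since these operations are monotone and commute with~$^*$. If $H$
is $H_1\rar H_2$, then $H^*$ is $(H_1^*\rar H_2^*)\land H$. This gives~(b) at
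once, and (a) by the induction hypothesis. \qed

\subsection{Proof of Proposition~\ref{prop}}

Fix an interpretation. We use $\bp$ and $t$ also for the relations that
interpret these symbols, and let $\bu$ and $v$ range over relations of the
corresponding arities on the universe. Define
\[
A(\bu)=\{\by : \exists\bx\,\alpha^*(\bu)\},\qquad
C(\bu)=\{\by : \forall\bz\,(\beta^*(\bu)\rar\gamma^*(\bu))\}.
\]
(If $\by$ is empty, these are relations of arity $0$.) By
Observation~\ref{obs}(a), the stars can be dropped when $\bu=\bp$. In
particular, the second conjunctive term of \eqref{eq:main} says that
$t=A(\bp)$. By Observation~\ref{obs}(b), $A(\bu)\subseteq A(\bp)$ whenever
$\bu\leq\bp$.

The operation $^*$ turns each implication displayed in \eqref{eq:F} and
\eqref{eq:G} into a copy with starred antecedent and consequent, together
with an unchanged copy. Each copy expresses an inclusion, because $\bx$ is
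not free in $\beta,\gamma$ and $\bz$ is not free in $\alpha$. Since $t$ does
not occur in $\Gamma,\alpha,\beta,\gamma$, we get
\begin{alignat}{3}
F^*(\bu)&\iff\Gamma^*(\bu),\quad
  &&A(\bu)\subseteq C(\bu),\quad
  &&\text{and}\quad A(\bp)\subseteq C(\bp);\label{eq:Fs}\\
G^*(\bu,v)&\iff\Gamma^*(\bu),\quad
  &&A(\bu)\subseteq v\subseteq C(\bu),\quad
  &&\text{and}\quad A(\bp)\subseteq t\subseteq C(\bp).\label{eq:Gs}
\end{alignat}
In particular, $G^*(\bu,v)$ implies $F^*(\bu)$. In both directions below,
stability is used in the form~\eqref{eq:stable}.

\medskip
\emph{Assume $\SM_{\bp,t}[G]$.} Then $G^*(\bp,t)$ holds, and hence so do
$F^*(\bp)$ and $A(\bp)\subseteq t\subseteq C(\bp)$. Take any $\bu\leq\bp$
satisfying $F^*(\bu)$. By \eqref{eq:Fs} and \eqref{eq:Gs} we have
$G^*(\bu,A(\bu))$. As $A(\bu)\subseteq A(\bp)\subseteq t$, stability gives
$\bu=\bp$ and $A(\bu)=t$. The first equality proves $\SM_\bp[F]$. The second,
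for the choice $\bu=\bp$, proves $t=A(\bp)$.

\medskip
\emph{Assume $\SM_\bp[F]$ and $t=A(\bp)$.} Then $F^*(\bp)$ holds, and by
\eqref{eq:Fs} and \eqref{eq:Gs} so does $G^*(\bp,t)$. Take any
$(\bu,v)\leq(\bp,t)$ satisfying $G^*(\bu,v)$. Then $F^*(\bu)$ holds, so
stability gives $\bu=\bp$. Now $t=A(\bu)\subseteq v\subseteq t$, so $v=t$.
This proves $\SM_{\bp,t}[G]$. \qed

\subsection{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}

Let $\Gamma$ be the conjunction of the rules of $F$ other than $R$, and let
$\bz$ list the variables of $R$ that are not in $\bx,\by$. Then $F$ and $G$
have the forms \eqref{eq:F} and \eqref{eq:G}, up to the arrangement of
conjunctive terms and of universal quantifiers and the presence of
conjunctive terms~$\top$. These differences do not affect SM, since $^*$
commutes with $\land$ and $\forall$, and $\top^*$ is valid. By
Proposition~\ref{prop}, the models of $\SM_{\bp,t}[G]$ are those
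of~\eqref{eq:main}. The signatures of the two def-modules differ only by~$t$,
which occurs neither in $\SM_\bp[F]$ nor in $\alpha$. So every model of
\eqref{eq:main} restricts to a model of $\SM_\bp[F]$, and every model of
$\SM_\bp[F]$ extends to a model of \eqref{eq:main} in exactly one way, by
interpreting $t$ as $\{\by:\exists\bx\,\alpha\}$. This proves
Theorem~\ref{thm}.

For Corollary~\ref{cor}, let $\bp$ list all predicate symbols of $\Pi$. The
programs $\Pi$ and $\Pi'$ have the same function symbols, so an
interpretation of $\sigma(\Pi')$ is Herbrand exactly when its restriction to
$\sigma(\Pi)$ is. Hence the bijection of Theorem~\ref{thm} matches answer
sets with answer sets. \qed

\end{document}
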